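\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}

\title{Efficient abundance estimation by grouped empirical likelihood\\ when covariates are missing at random}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The covariates recorded in capture--recapture experiments are often incomplete. When some fully observed covariates are continuous, the abundance can be estimated by a two-step empirical likelihood method, whose ratio statistic has to be rescaled. For the Binomial and Poisson regression models with covariates missing at random, we derive the semiparametric efficiency bound for the abundance and the regression parameter, and we construct a grouped empirical likelihood whose maximizer attains it. The associated ratio statistic is asymptotically chi-square without scaling. These results assume a correct logistic model for the non-missingness probability, a positivity condition, and covariates with all exponential moments finite. The covariates may have any fixed dimension, and their distribution need not be smooth. Under the same assumptions, the two-step abundance estimator is strictly inefficient whenever missingness depends on the number of captures (with at least four occasions in the Binomial model). An example shows that its variance can exceed the bound by an arbitrarily large factor. In the Binomial model with bounded covariates, the new estimator is also consistent for every non-missingness probability bounded away from zero and one, logistic or not.
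\end{abstract}

\section{Introduction}

Capture--recapture experiments are a standard way to estimate the abundance of a closed population. Because individuals differ in how easily they are caught, the number of captures is usually regressed on individual covariates \cite{alho,huggins}. When these covariates are complete, empirical likelihood \cite{owen} gives efficient abundance estimators, together with confidence intervals that require no variance estimate \cite{liu17,liu18}. In practice, some covariates go unrecorded, especially for individuals that are seldom caught. We study the case where they are missing at random \cite{rubin}.

For such data, Lee et al.\ \cite{lee} developed inverse probability weighting and multiple imputation estimators. Liu et al.\ \cite{liu21} obtained a full empirical likelihood with a chi-square ratio statistic, provided that the experiment is in discrete time and the fully observed covariates are categorical. Liu, Liu, Li and Zhang \cite{twostep} removed both restrictions with a two-step method, which fits a logistic model for the non-missingness probability and inserts the fit into the empirical likelihood of the complete cases. Their main result, Theorem~2, says that the estimator is asymptotically normal and that the ratio statistic is asymptotically chi-square after division by an unknown constant. The incomplete cases enter only through the first step, and their simulations point to some loss of efficiency. More recently, Dulce Rubio et al.\ \cite{dulce} proposed doubly robust estimators in a different, nonparametric model for multiple lists. Their efficiency guarantees depend on the rates at which several nuisance functions are estimated.

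Related questions have been studied for regression when the sample size is known. The efficient score was characterized in \cite{rhn,rrz}. Maximum likelihood is efficient when the always observed data define finitely many strata \cite{bmw,lkw,sw}. Tao et al.\ \cite{tao} allowed continuous covariates by a spline approximation, which needs a smooth conditional covariate distribution. Che et al.\ \cite{che} improved the complete-case likelihood by adding a fixed number of empirical likelihood constraints. It is also known that a growing number of constraints can deliver efficiency \cite{din}, and that orthogonality to a first step can restore the chi-square limit \cite{bravo}.

In this article, we keep the model and the first step of \cite{twostep} and change the second step. The captured individuals are divided into groups according to their fully observed covariates. Each incomplete case then contributes the probability of its group and its number of captures. Assuming the logistic model, a positivity condition and finite exponential moments of the covariates, we improve both parts of Theorem~2 of \cite{twostep}. The new estimator attains the local asymptotic minimax bound for the abundance and the regression parameter, and its ratio statistic needs no scaling. No smoothness of the covariate distribution is used, and the number of groups may grow almost as fast as the square root of the sample size. We also give conditions under which the gain over the two-step estimator is strict, and an example in which it is unbounded.

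Grouping has a second benefit. In the Binomial model with bounded covariates and a non-missingness probability bounded away from zero and one, the estimator is consistent even if the logistic model is wrong. With a single continuous fully observed covariate, efficiency and the chi-square limit survive as well, under H\"older conditions of order greater than $1/2$ and a suitable grouping.

Section~\ref{s:main} presents the model, the likelihood and the asymptotic results. Section~\ref{s:con} discusses their limitations. The proofs are collected in the supplementary information that follows it.

\section{Grouped empirical likelihood inference}\label{s:main}

\subsection{Model and data}

The population consists of $N$ independent individuals. Each has a covariate vector $Z=(1,X^\T,Y^\T)^\T$ with unknown distribution $F$, and is captured $D$ times. Given $Z=z$, the mass function of $D$ is one of
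\begin{equation}\label{eq:model}
f(k,z;\beta)=\binom Kk\frac{e^{k\beta^\T z}}{(1+e^{\beta^\T z})^K},\qquad
f(k,z;\beta)=\frac{e^{k\beta^\T z}}{k!}\exp(-e^{\beta^\T z}).
\end{equation}
The first is the Binomial model for $K\ge2$ occasions, and the second is the Poisson model for continuous time. Let $R=1$ if the individual is captured and $Y$ is recorded, and $R=0$ otherwise. Missingness at random means that $P(R=1\mid Z=z,D=k)=\pi(x,k)$, where $\pi(x,0)=0$.

We number the $n$ captured individuals in random order. The data are $n$ and $(d_i,x_i,r_i,r_iy_i)$ for $i\le n$. Write $\cC=\{i:r_i=1\}$ for the set of complete cases and $m$ for its size. True values carry the subscript $0$, and limits are taken as $N_0\to\infty$ with $(\beta_0,F_0,\pi_0)$ fixed. Put
\[
Q=P(D=0),\qquad \gamma(z)=P(D>0\mid Z=z),\qquad \phi(z)=P(R=1\mid Z=z).
\]
We use the following conditions, where $C$ denotes a generic constant.
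\begin{itemize}
\item[(C1)] $\E e^{a\|Z\|}<\infty$ for every $a>0$, and $\E(ZZ^\T)$ is nonsingular.
\item[(C2)] $0<\pi_0(x,k)<1$ for $k\ge1$, and $\phi(Z)/\gamma(Z)\ge e^{-C(1+\|X\|)}$ almost surely.
\end{itemize}
Condition (C1) allows bounded and Gaussian covariates. It is stronger than the first-moment conditions displayed in \cite{twostep}. Some exponential moment is usual in this problem: the condition $\E\{1/\phi(Z)\}<\infty$ of \cite{liu21} already forces $\E e^{-\beta_0^\T Z}<\infty$.

\subsection{Grouped empirical likelihood}

Divide $\{1,\dots,n\}$ into groups $G_1,\dots,G_J$, and choose an integer $L\ge1$. An incomplete case $i\in G_j$ is assigned to the \emph{category} $c=(j,\min(d_i,L))$. Let $m_c$ be the number of incomplete cases in category $c$. The uncaptured individuals form one more category, $c=0$, with $m_0=N-n$. Define $q_{i0}(\beta,\pi)=f(0,z_i;\beta)$ and, for $c=(j,l)$,
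\[
q_{ic}(\beta,\pi)=I(i\in G_j)\sum_{k:\,\min(k,L)=l}\{1-\pi(x_i,k)\}f(k,z_i;\beta).
\]
Let $F$ put mass $p_i$ on $z_i$ for $i\in\cC$. Maximizing over probability vectors $p$ gives
\begin{equation}\label{eq:lik}
\ell(N,\beta,\pi)=\log\binom Nn+\sum_{i\in\cC}\log f(d_i,z_i;\beta)
+\max_p\Big[\sum_{i\in\cC}\log p_i+\sum_cm_c\log\sum_{i\in\cC}p_iq_{ic}(\beta,\pi)\Big],
\end{equation}
where $N\ge n$ is treated as a real number.

If the groups come from a fixed partition of the range of $X$, then, up to terms free of $(N,\beta)$, \eqref{eq:lik} is the exact profile empirical log-likelihood of the data in which each incomplete case is reported only by its category. The regression model retains the original covariates. Thus grouping causes none of the distortion that arises when a continuous covariate is discretized in the model itself. In the Binomial model with categorical $X$, one group per level and $L=K$, the factor $1-\pi$ separates out and \eqref{eq:lik} reduces to the likelihood of \cite{liu21}. In general $\pi$ stays in the likelihood. This is in line with the argument of Robins and Ritov \cite{rr} that the missingness mechanism has to be used when the other nuisance functions are not smooth.

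\subsection{Estimating $\pi$ and forming the groups}

Let $\xi=(1,x^\T,k)^\T$. Following \cite{twostep}, we fit
\begin{equation}\label{eq:logit}
\pi(x,k;\eta)=e^{\eta^\T\xi}/(1+e^{\eta^\T\xi}),\qquad k\ge1,
\end{equation}
by logistic regression of $r_i$ on $(x_i,d_i)$. Denote the estimate by $\widehat\eta$ and put $\widehat\pi=\pi(\cdot,\cdot;\widehat\eta)$. If \eqref{eq:logit} is correct, (C2) always holds in the Binomial model. It holds in the Poisson model if $Z$ is bounded or the coefficient of $k$ in $\eta_0$ is nonnegative.

Let $n_j$ be the size of $G_j$, and $\Delta_j$ the diameter of $\{x_i:i\in G_j\}$.
\begin{itemize}
\item[(C3)] The groups and $L$ are functions of $(n,x_1,\dots,x_n)$. For some $\epsilon\in(0,1/2)$, we have $J\le n^{1/2-\epsilon}$ and $\min_jn_j\ge n^\epsilon$ with probability tending to one. Moreover, $\sum_jn_j\min(\Delta_j,1)=o_p(n)$. In the Binomial model, $L=K$. In the Poisson model, $L\to\infty$ in probability and $L(1+\max_i\|x_i\|)=o_p(\log n)$.
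\end{itemize}
A single rule satisfies (C3) for every $F_0$ obeying (C1). Let $d=\dim X$ and cover $\mathbb R^d$ by cubes of side $n^{-1/(4d)}$. List the individuals cube by cube, and cut the list into $\lfloor n^{1/3}\rfloor$ nearly equal groups. Since $\max_i\|x_i\|=o_p(\log n)$, only $O_p(n^{1/4}\log^dn)$ cubes are occupied. Hence all but $o_p(n)$ individuals belong to groups that lie within one cube. In the Poisson model, take $L=\lceil\{\log n/(1+\max_i\|x_i\|)\}^{1/2}\rceil$.

Write $\ell(N,\beta)=\ell(N,\beta,\widehat\pi)$. The proposed estimator $(\widehat N,\widehat\beta)$ is any global maximizer of $\ell(N,\beta)$, and the ratio statistic is
\[
\cR(N)=2\{\ell(\widehat N,\widehat\beta)-\sup_\beta\ell(N,\beta)\}.
\]

\subsection{The efficiency bound}

Let $\theta=(N/N_0,\beta^\T)^\T$. Put $W=(X,D)$ if $D>0$ and $W=0$ otherwise, and let $O=(R,W,RY)$. The uncaptured individuals are numbered $n+1,\dots,N_0$, so that $O_i$ is defined for all $i\le N_0$. Define
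\[
s(k,z)=\{k-\E(D\mid Z=z,R=1)\}z,\qquad
t(k,z)=\begin{pmatrix}-I(k=0)/Q\\ s(k,z)\end{pmatrix}.
\]
Inside expectations, $s$, $t$, $\xi$ and $\pi_0$ are evaluated at the generic individual. For a function $v$ of $W$, let
\[
Bv(z)=\frac{\E\{(1-R)v(W)\mid Z=z\}}{\phi(z)},\qquad g_v(O)=(1-R)v(W)-R\,Bv(Z).
\]
The functions with $\E g_v^2<\infty$ form a Hilbert space $\cH$ with inner product $\langle u,v\rangle=\E(g_ug_v)$. The Riesz theorem, applied to each coordinate, gives a unique vector $v_*$ such that
\begin{equation}\label{eq:riesz}
\langle v_*,u\rangle=\E\{(1-R)\,t\,u(W)\}\qquad\text{for all }u\in\cH.
\end{equation}
Set
\[
S_*=R\,(0,s^\T)^\T+g_{v_*},\qquad \Omega=\E(S_*S_*^\T).
\]
The function $S_*$ is the counterpart, for an unknown population size, of the efficient score in \cite{rhn,rrz}.

For $u=(h_0,h,a)$, where $a$ is a bounded function with $\E a(Z)=0$, let $P_u$ be the law of the data when
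\[
N=N_0+\lfloor h_0N_0^{1/2}\rfloor,\quad\beta=\beta_0+N_0^{-1/2}h,\quad dF=(1+N_0^{-1/2}a)\,dF_0,\quad\pi=\pi_0.
\]
Let $\theta_u$ be the corresponding value of $\theta$. An estimator $T$ is \emph{regular} if $N_0^{1/2}(T-\theta_u)$ has the same limit law under every $P_u$.

\begin{theorem}\label{thm:bound}
Under (C1) and (C2), $\Omega$ is positive definite. Let $G$ be normal with mean zero and variance $\Omega^{-1}$.
(a) The limit law of every regular estimator is that of $G$ plus an independent random vector.
(b) For every estimator $T$ and every nonnegative loss $w$ with closed, convex and symmetric sublevel sets,
\[
\sup_{U\ \mathrm{finite}}\ \liminf_{N_0\to\infty}\ \max_{u\in U}\E_uw\{N_0^{1/2}(T-\theta_u)\}\ge\E w(G).
\]
\end{theorem}

Because $\pi$ is held fixed, the bound applies even to estimators that know $\pi_0$. We write $\sigma_*^2$ for the $(1,1)$ entry of $\Omega^{-1}$.

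\subsection{Efficiency and the chi-square limit}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
Suppose that model \eqref{eq:logit} is correct and that (C1)--(C3) hold. Then $(\widehat N,\widehat\beta)$ exists with probability tending to one, and the following statements hold.
\begin{itemize}
\item[(a)] The estimator is regular and
\[
N_0^{1/2}\begin{pmatrix}\widehat N/N_0-1\\ \widehat\beta-\beta_0\end{pmatrix}
=N_0^{-1/2}\sum_{i=1}^{N_0}\Omega^{-1}S_*(O_i)+o_p(1).
\]
In particular, its limit law is normal with mean zero and variance $\Omega^{-1}$.
\item[(b)] $\cR(N_0)$ converges in distribution to $\chi_1^2$.
\item[(c)] For each $q>0$, the infimum and the supremum of $\{N\ge n:\cR(N)\le q\}$ are $\widehat N\mp(qN_0)^{1/2}\sigma_*+o_p(N_0^{1/2})$.
\end{itemize}
\end{theorem}

Taking $q$ to be a quantile of $\chi_1^2$ gives a confidence set with asymptotically correct coverage. It requires no estimate of a variance or scale factor, and it contains no value below $n$. Neither the estimator nor the confidence set requires solving \eqref{eq:riesz}. Theorem~2 of \cite{twostep} also covers the auxiliary parameter $\alpha=P(R=1)$. By part (a), its estimator $m/\widehat N$ is asymptotically normal jointly with $(\widehat N,\widehat\beta)$, although we claim efficiency only for $(N,\beta)$.

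Let $\Sigma$ be the asymptotic variance of the two-step estimator of $\theta$ in \cite{twostep}, and let $\sigma^2$ be its $(1,1)$ entry.

\begin{coro}\label{cor}
Suppose that model \eqref{eq:logit} is correct and that (C1) and (C2) hold.
\begin{itemize}
\item[(a)] $\Sigma-\Omega^{-1}$ is nonnegative definite.
\item[(b)] If the coefficient of $k$ in $\eta_0$ is nonzero, and the model is Poisson or Binomial with $K\ge4$, then $\sigma^2>\sigma_*^2$.
\item[(c)] Let $X$ and $Y$ be independent and uniform on $(0,1)$, let $\beta_0=(0,1,0)^\T$, and let $\pi_0(x,k)=\varpi$ for $k\ge1$. In either model, there is a constant $c_0>0$ such that $\sigma^2/\sigma_*^2\ge c_0/\varpi$ for all $\varpi\in(0,1)$.
\end{itemize}
\end{coro}

Part (b) applies to Scenarios A--C of the simulation study in \cite{twostep}.

\subsection{An extension to misspecified non-missingness models}

Multiplying $1-\widehat\pi$ by a separate constant in each category changes \eqref{eq:lik} only by a constant. The logistic fit therefore matters only through its variation within categories, and this protects the estimator against misspecification.

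\begin{theorem}\label{thm:robust}
Consider the Binomial model with bounded $Z$, and assume (C1) and (C3). Let $\pi_0(x,k)$, $1\le k\le K$, be any measurable function bounded away from zero and one.
\begin{itemize}
\item[(a)] The estimator exists with probability tending to one, and $(\widehat N/N_0,\widehat\beta)\to(1,\beta_0)$ in probability.
\item[(b)] Suppose in addition that $\pi_0(\cdot,k)$ and $x\mapsto\E\{a(Y)\mid X=x\}$ are H\"older of order $\lambda\in(0,1]$ on the support of $X$, the latter uniformly over $1$-Lipschitz functions $a$. If $\max_j\Delta_j^\lambda=O_p(n^{-1/4-\epsilon/2})$, with $\epsilon$ as in (C3), then all conclusions of Theorem~\ref{thm:main} hold.
\end{itemize}
\end{theorem}

For example, suppose that $X$ consists of categorical variables with finitely many levels and one continuous variable. Suppose also that, at each level, the latter is supported on a compact interval with a density bounded away from zero. If $\lambda>1/2$, part (b) applies to the groups obtained by cutting these intervals into pieces of length about $n^{-a}$, where $1/(4\lambda)<a<1/2$.

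\section{Conclusion and discussion}\label{s:con}

Adding the grouped incomplete cases to the second step of the two-step method yields, under the logistic model and (C1)--(C3), an efficient estimator and an unscaled chi-square ratio statistic. By Theorem~\ref{thm:bound}, no regular estimator can improve on it to first order.

The results are asymptotic and hold for each fixed covariate distribution. When $X$ has high dimension, the group diameters shrink slowly, so a large sample may be needed before the bound is approached. We have not examined finite-sample performance. We have also not treated covariates with heavier tails, or the one-inflated models of \cite{twostep}, for which the concavity used in our proof is not available.

\appendix
\renewcommand{\thesubsection}{S\arabic{subsection}}
\section*{Supplementary information}
\setcounter{subsection}{0}

We write $A=O^*(a)$ if $A/(aN_0^\delta)\to0$ in probability for every $\delta>0$. Condition (C1) gives $\max_i\|z_i\|=o_p(\log N_0)$, so $\max_ie^{C\|z_i\|}=O^*(1)$. In both models $\gamma(z)\ge e^{-C\|z\|}$, and hence $\phi(Z)\ge e^{-C\|Z\|}$ by (C2). It follows that $\|t\|\le(1+D)e^{C\|Z\|}$, so $t$ and $1/\phi$ have moments of all orders. The matrix $\Omega_1=\E(Rss^\T)$ is positive definite, because $D$ is nondegenerate given $(Z,R=1)$. Vector-valued functions are handled one coordinate at a time.

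\subsection{Proof of Theorem~\ref{thm:bound}}

Let $S_N=1-I(D=0)/Q$, $S_\beta=\E[\{D-\E(D\mid Z)\}Z\mid O]$ and $S=(S_N,S_\beta^\T)^\T$. Fix $u=(h_0,h,a)$. Let $P'$ be the law of $O$ under the perturbed $(\beta,F)$, and let $Q'=P'(D=0)$. On the event $n\le\min(N,N_0)$, whose probability tends to one,
\[
\log\frac{dP_u}{dP_0}=\log\frac{\binom Nn}{\binom{N_0}n}+(N-N_0)\log Q'+\sum_{i=1}^{N_0}\log\frac{dP'}{dP}(O_i).
\]
The model for $(Z,D,R)$ is differentiable in quadratic mean. This property passes to any measurable function of the observation, with the score replaced by its conditional expectation \cite{lecam}. With $\dot\ell=h^\T S_\beta+\E\{a(Z)\mid O\}$, the last sum is therefore $N_0^{-1/2}\sum_i\dot\ell(O_i)-\E\dot\ell^2/2+o_p(1)$. Evaluating the score at the atom $\{D=0\}$ also gives $\log(Q'/Q)=-N_0^{-1/2}\{\E(S_N\dot\ell)+o(1)\}$.

Put $\widehat Q=1-n/N_0$. By Taylor expansion, the first two terms equal
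\[
(N-N_0)\log(Q'/\widehat Q)-\tfrac12h_0^2(1/Q-1)+o_p(1).
\]
Here $1/Q-1=\E S_N^2$ and $\log(Q/\widehat Q)=N_0^{-1}\sum_iS_N(O_i)+o_p(N_0^{-1/2})$. With $\dot\ell_u=h_0S_N+\dot\ell$, we obtain
\begin{equation}\label{eq:lan}
\log\frac{dP_u}{dP_0}=N_0^{-1/2}\sum_{i=1}^{N_0}\dot\ell_u(O_i)-\tfrac12\E\dot\ell_u^2+o_p(1).
\end{equation}

Among square-integrable functions of $O$ with mean zero, the orthogonal complement of the scores $\E\{a(Z)\mid O\}$ is $\mathcal N=\{\psi:\E(\psi\mid Z)=0\}$. Given $\psi\in\mathcal N$, let $v(W)$ be its value on $\{R=0\}$. Then $Bv=-\E(\psi\mid Z,R=1)$. Thus $v\in\cH$ and $\psi=g_v+R\psi_1$, where $\E(R\psi_1\mid Z)=0$. This decomposition is orthogonal, which also shows that $\cH$ is complete. Since $\E(\psi\mid Z)=0$ and $\E(Rs\mid Z)=0$,
\[
\E(S_N\psi)=-v(0),\qquad \E(S_\beta\psi)=\E(s\psi)=\E(Rs\psi_1)+\E\{(1-R)sv\}.
\]
By \eqref{eq:riesz}, these identities say that $\E(S\psi)=\E(S_*\psi)$. Hence $S_*$ is the projection of $S$ on $\mathcal N$.

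We have $\Omega=\mathrm{diag}(0,\Omega_1)+\E(g_{v_*}g_{v_*}^\T)$. Taking $u=I(W=0)$ in \eqref{eq:riesz} shows that the first coordinate of $v_*$ is nonzero, so $\Omega$ is positive definite. The coordinates of $\varphi_*=\Omega^{-1}S_*$ lie in the closure of the linear space $\{\dot\ell_u\}$, and
\begin{equation}\label{eq:grad}
\lim N_0^{1/2}(\theta_u-\theta_0)=(h_0,h^\T)^\T=\E(\varphi_*\dot\ell_u).
\end{equation}
For experiments satisfying \eqref{eq:lan} on a linear space of scores, and a parameter satisfying \eqref{eq:grad} with $\varphi_*$ in the closure of that space, Theorems 3.11.2 and 3.11.5 of \cite{vw} give (a) and (b) with variance $\E(\varphi_*\varphi_*^\T)=\Omega^{-1}$. \qed

\subsection{Preliminary lemmas}

Let $\iota=I(W=0)$ and $\zeta(k,z)=t(k,z)-v_*(x,k)-Bv_*(z)$, where $v_*(x,0)$ means $v_*(0)$.

\begin{lemma}\label{lem:v}
Assume (C1) and (C2). (a) $\E(\zeta\mid W)=0$ and $\E(S_*\mid W,R)=v_*(W)$. (b) $\E\{(1-R)I(D>0)\|\zeta\|^2\}<\infty$. (c) Bounded functions that are Lipschitz in $x$ and vanish for large $k$ are dense in $\cH$.
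\end{lemma}

\begin{proof}
Note that $\E|Bv_*|\le\|v_*\|\{\E(1/\phi)\}^{1/2}<\infty$. For bounded $u$ we have $\langle v_*,u\rangle=\E\{(1-R)u(v_*+Bv_*)\}$. Since $P(R=0\mid Z,D)$ is a positive function of $W$, \eqref{eq:riesz} gives $v_*(W)=\E(t-Bv_*\mid W)$. Together with missingness at random, this proves (a).

Write $v_*=v_*(0)\iota+v'$ and $t'=t-v_*(0)B\iota$. For any $u$ with $u(0)=0$,
\begin{equation}\label{eq:local}
g_{uI(X\in A)}=g_uI(X\in A).
\end{equation}
Using $v'I(X\in A)$ as the test function in \eqref{eq:riesz} gives $\E(g_{v'}^2\mid X)=\E\{(1-R)t'v'\mid X\}$. By the Cauchy--Schwarz inequality, $\E(g_{v'}^2\mid X)\le\E(t'^2\mid X)$. Condition (C2) now yields
\[
\E\{\gamma(Bv')^2\}\le\E\{e^{C(1+\|X\|)}\phi(Bv')^2\}\le\E\{e^{C(1+\|X\|)}t'^2\}<\infty,
\]
which proves (b).

For (c), by \eqref{eq:local} it suffices to approximate functions supported on $\{D>0,\|X\|\le M\}$ for a fixed $M$. For functions supported on $\{D>0,\|X\|\le M+1\}$, (C2) and the Cauchy--Schwarz inequality give $\|u\|^2\le C_M\E\{(1-R)u^2\}$. Ordinary $L_2$ approximation completes the proof.
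\end{proof}

A \emph{rescaling} of $\widehat\pi$ is an array $\widetilde\pi_{ik}\in(0,1)$, $i\le n$, $k\ge1$, for which $(1-\widetilde\pi_{ik})/\{1-\widehat\pi(x_i,k)\}$ is constant in each category. Given a rescaling, define
\begin{gather*}
\widetilde\phi_i(\beta)=\sum_{k\ge1}\widetilde\pi_{ik}f(k,z_i;\beta),\qquad
b_{ic}=\frac{q_{ic}(\beta,\widetilde\pi)}{\widetilde\phi_i(\beta)},\qquad V_c=\sum_{i\in\cC}b_{ic},\\
\ell_1(\beta)=\sum_{i\in\cC}\log\{f(d_i,z_i;\beta)/\widetilde\phi_i(\beta)\}.
\end{gather*}
Up to a constant, $\ell_1$ is the log-likelihood of a canonical exponential family, so it is concave. Let $\kappa(a,b)=a\log(a/b)-a+b$. Then
\begin{equation}\label{eq:kappa}
(\sqrt a-\sqrt b)^2\le\kappa(a,b)\le\min\Big[\frac{(a-b)^2}{b},\ \{9+4\log_+(a/b)\}(\sqrt a-\sqrt b)^2\Big].
\end{equation}
These bounds follow from $\log x\le x-1$, treating $a\le4b$ and $a>4b$ separately for the last one. Define
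\begin{equation}\label{eq:Lambda}
\Lambda(N,\beta)=\min_{w_i>0}\Big\{\sum_{i\in\cC}\kappa(1,w_i)+\sum_c\kappa(m_c,M_c)\Big\},\qquad M_c=\sum_{i\in\cC}w_ib_{ic}.
\end{equation}
In the next two lemmas, every group is assumed to contain a complete case. The first lemma is a form of the familiar multinomial--Poisson transformation.

\begin{lemma}\label{lem:rep}
Up to a term free of $(N,\beta)$, we have $\ell(N,\beta)=\ell_1(\beta)-\Lambda(N,\beta)+e(N)$, where $0\le e(N)\le1+\log(n+1)$ and $|e'(N)|\le1/(N-n)$.
\end{lemma}

\begin{proof}
We may replace $\widehat\pi$ by $\widetilde\pi$. Let $A(p)$ be the expression in brackets in \eqref{eq:lik}. Since $m+\sum_cm_c=N$, we have $A(ap)=A(p)+N\log a$. The maximum of $A(p)-\sum_ip_i$ over all positive vectors therefore exceeds the maximum of $A$ over probability vectors by $N\log N-N$. Substitute $p_i=w_i/\widetilde\phi_i$ and use $1/\widetilde\phi_i=1+\sum_cb_{ic}$. The maximum in \eqref{eq:lik} becomes
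\[
-\sum_{i\in\cC}\log\widetilde\phi_i-\Lambda+\sum_cm_c\log m_c-N\log N.
\]
This gives the identity with $e(N)=\varsigma(N)-\varsigma(N-n)$, where $\varsigma(x)=\log\Gamma(x+1)-x\log x+x$. The bounds follow from $0<\varsigma'(x)<\log(1+1/x)$.
\end{proof}

The objective in \eqref{eq:Lambda} is coercive and has a positive definite Hessian in $w$. Its minimizer is thus unique, and is smooth in $(N,\beta)$ for $N>n$. From now on, $w_i$ and $M_c$ refer to this minimizer. For an array $a_{ic}$, put $\bar a_c=\sum_{i\in\cC}w_ib_{ic}a_{ic}/M_c$. Arrays are considered only on pairs $(i,c)$ with $b_{ic}>0$.

The next lemma is the key step. It linearizes the profile score with an error controlled by $\Lambda$ itself, so that no uniform bound on the weights $w_i$ is needed.

\begin{lemma}\label{lem:key}
Let $b_+=\max_i\sum_cb_{ic}$.
(a) $|\sqrt{m_0}-\sqrt{V_0}|\le(1+b_+^{1/2})\Lambda^{1/2}$.
(b) For any real numbers $t_{ic}$ and $v_c$, put
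\[
h_{ic}=t_{ic}-v_c-\sum_{c'}v_{c'}b_{ic'},\qquad H=\max|h_{ic}|,\qquad
\Xi=\sum_c\frac{(\sum_{i\in\cC}b_{ic}h_{ic})^2}{V_c}.
\]
Then
\[
\Big|\sum_c(m_c-M_c)\bar t_c-\sum_cv_c(m_c-V_c)\Big|\le H(1+6b_+^{1/2})\Lambda+2(\Lambda\Xi)^{1/2}.
\]
\end{lemma}

\begin{proof}
Put $\delta_c=|\sqrt{m_c}-\sqrt{M_c}|$ and $\varepsilon_c^2=\sum_{i\in\cC}b_{ic}(\sqrt{w_i}-1)^2$. By \eqref{eq:kappa}, $\sum_c\delta_c^2\le\Lambda$ and $\sum_c\varepsilon_c^2\le b_+\Lambda$. The triangle inequality gives $|\sqrt{M_0}-\sqrt{V_0}|\le\varepsilon_0$, which proves (a).

The first-order condition in \eqref{eq:Lambda} is $w_i-1=w_i\sum_cb_{ic}(m_c/M_c-1)$. Multiplying by $a_i=\sum_cv_cb_{ic}$ and summing over $\cC$ gives
\[
\sum_cv_c(M_c-V_c)=\sum_c(m_c-M_c)\bar a_c.
\]
The difference in (b) therefore equals $\sum_c(m_c-M_c)\bar h_c$. Since $|m_c-M_c|\le\delta_c^2+2\delta_c\sqrt{M_c}$, its absolute value is at most $H\Lambda+2\Lambda^{1/2}(\sum_cM_c\bar h_c^2)^{1/2}$.

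The gradient of the map $u\mapsto\sum_iu_i^2h_{ic}/\|u\|$ has norm at most $3H$. Comparing its values at $u_i=(w_ib_{ic})^{1/2}$ and $u_i=b_{ic}^{1/2}$ gives
\[
\sqrt{M_c}\,|\bar h_c|\le V_c^{-1/2}\Big|\sum_{i\in\cC}b_{ic}h_{ic}\Big|+3H\varepsilon_c.
\]
Hence $(\sum_cM_c\bar h_c^2)^{1/2}\le\Xi^{1/2}+3H(b_+\Lambda)^{1/2}$, and (b) follows.
\end{proof}

\begin{lemma}\label{lem:UV}
Let $(U_i,V_i)$ be independent pairs with $0\le V_i\le b$ and $|U_i|\le HV_i$. Let $U$ and $V$ be their sums, and suppose that $\E U=0$. Then $\E(\sqrt V-\sqrt{\E V})^2\le b$ and $\E(U^2/V)\le4H^2b$, where $0/0=0$.
\end{lemma}

\begin{proof}
We have $\mathrm{var}(V)\le b\,\E V$, which gives the first bound, and $\E U^2\le H^2b\,\E V$. The event $\{V\ge\E V/2\}$ thus contributes at most $2H^2b$ to $\E(U^2/V)$. Its complement has probability at most $4b/\E V$, and on it $U^2/V\le H^2\E V/2$.
\end{proof}

We next construct a sample version of $v_*$. It plays the part of the least favourable direction in the profile likelihood theory of \cite{mv}. Put
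\[
\tau=N_0^{-1/4-\epsilon/2},\qquad\rho=N_0^{-1/4-\epsilon/4},\qquad\Theta=\{\theta:\|\theta-\theta_0\|\le\rho\}.
\]
Then $JL=O^*(N_0\tau^2)$, $O^*(\tau)=o_p(\rho)$ and $O^*(N_0\rho^2)=o_p(N_0^{1/2})$. From here on,
\[
t_{ic}=\big(-I(c=0)/Q,\ \nabla_\beta^\T\log b_{ic}\big)^\T .
\]
Let $\mu_i$ and $\sigma_i^2$ be the mean and variance of the distribution on $k\ge1$ proportional to $\widetilde\pi_{ik}f(k,z_i;\beta)$. A superscript $\circ$ means that $(\beta,\widetilde\pi)$ is replaced by $(\beta_0,\pi_0)$. In particular, $t_{ic}^\circ$ is the conditional mean of $t$ given $Z=z_i$ and membership of category $c$. The following property will be verified separately for Theorems~\ref{thm:main} and~\ref{thm:robust}(b).
\begin{itemize}
\item[(P)] Uniformly in $(i,c)$ and $\|\beta-\beta_0\|\le\rho$, each of $\log b_{ic}$, $t_{ic}$, $\mu_i$ and $\sigma_i^2$ differs from its value at $(\beta_0,\pi_0)$ by $O^*(\tau+\|\beta-\beta_0\|)$, and that value is $O^*(1)$.
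\end{itemize}
Since $\sum_cb_{ic}^\circ\le1/\phi(z_i)$, (P) implies that $b_+=O^*(1)$.

Let $\cG_0=\sigma(n,x_1,\dots,x_n)$ and $\cG=\sigma(n,z_1,\dots,z_n)$. Given either $\sigma$-field, the categories are fixed and the captured individuals are independent. For functions $a_i(D,R)$, define
\[
\E_na=\frac1{N_0}\sum_{i=1}^n\frac{\E\{a_i(D,R)\mid Z=z_i\}}{\gamma(z_i)}.
\]
If $a_i(D,R)=a(z_i,D,R)$ for a fixed integrable $a$, this is an average of $N_0$ independent and identically distributed variables with mean $\E a$.

We regard a vector $(u_c)$ as a \emph{step function}: it equals $u_0$ at $k=0$, and $u_{(j,\min(k,L))}$ at $k\ge1$ for $i\in G_j$. The definitions of $Bu$ and $g_u$ then apply for each $i$. Put $\langle u,u'\rangle_n=\E_n(g_ug_{u'})$. Let $v$ be the vector-valued step function with $\langle v,u\rangle_n=\E_n\{(1-R)tu\}$ for all step functions $u$. It is $\cG$-measurable. With $h_{ic}$ as in Lemma~\ref{lem:key}, its defining equations are
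\begin{equation}\label{eq:normal}
\sum_{i=1}^nq_{ic}^\circ h_{ic}^\circ/\gamma(z_i)=0\qquad\text{for every }c.
\end{equation}

\begin{lemma}\label{lem:dir}
Assume (C1)--(C3) and (P).
(a) $\max_c\|v_c\|=O^*(1)$.
(b) $\|v-v_*\|_n=o_p(1)$ and $v_0-v_*(0)=o_p(1)$.
(c) If $\zeta$ is bounded, then $\|v-v_*\|_n\le\min_u\|u-v_*\|_n+O_p\{(JL/N_0)^{1/2}\}$, where the minimum is over step functions.
\end{lemma}

\begin{proof}
(a) Taking $u=v$ gives $\|v\|_n^2\le\E_nt^2=O_p(1)$. As $\E_n\iota\to Q$, it follows that $v_0=O_p(1)$. Put $Q_c=\sum_{i\le n}q_{ic}^\circ/\gamma(z_i)$. For the $L$ categories of one group, \eqref{eq:normal} reads
\[
v_c+\sum_{c'}A_{cc'}v_{c'}=\frac1{Q_c}\sum_i\frac{q_{ic}^\circ(t_{ic}^\circ-v_0b_{i0}^\circ)}{\gamma(z_i)},\qquad
A_{cc'}=\frac1{Q_c}\sum_i\frac{q_{ic}^\circ q_{ic'}^\circ}{\gamma(z_i)\phi(z_i)}.
\]
The right-hand sides are weighted averages, and are $O^*(1)$ uniformly. The matrix $A$ is a positive diagonal matrix times a nonnegative definite matrix. Its eigenvalues are therefore nonnegative, and $\det(I+A)\ge1$. By (C2), its row sums are at most $M=\exp\{C(1+\max_i\|x_i\|)\}$. Hadamard's inequality bounds each cofactor of $I+A$ by $(1+M)^{L-1}$, which is $O^*(1)$ by (C3). Cramer's rule proves (a).

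(b) and (c). Let $I_c$ indicate that an individual has $R=0$ and belongs to category $c$. For a step function $u$,
\[
|\langle v-v_*,u\rangle_n|=|\E_n\{(1-R)\zeta u\}|\le\Upsilon\|u\|_n,\qquad
\Upsilon^2=\sum_c\frac{\{\E_n(I_c\zeta)\}^2}{\E_nI_c}.
\]
Take $u$ to be the difference between $v$ and the projection of $v_*$ on the step functions. This gives $\|v-v_*\|_n\le\min_u\|u-v_*\|_n+\Upsilon$.

By Lemma~\ref{lem:v}(a), the term $c=0$ of $\Upsilon^2$ is $o_p(1)$, and it is $O_p(1/N_0)$ if $\zeta$ is bounded. For $c\ne0$ and $|\zeta|\le H$, apply Lemma~\ref{lem:UV} given $\cG_0$, with
\[
U_i=\E(I_c\zeta\mid Z=z_i)/\gamma(z_i),\qquad V_i=q_{ic}^\circ/\gamma(z_i)\le1.
\]
Here $\E(U_i\mid\cG_0)=\E(I_c\zeta\mid X=x_i,D>0)=0$ by Lemma~\ref{lem:v}(a). These terms of $\Upsilon^2$ thus have total conditional mean at most $4H^2JL/N_0$, which proves (c).

For general $\zeta$, apply the same argument to $\zeta_H=\zeta I(|\zeta|\le H)-\E\{\zeta I(|\zeta|\le H)\mid W\}$. By the Cauchy--Schwarz inequality, the corresponding sum over $c\ne0$ for $\zeta-\zeta_H$ is at most $\E_n\{(1-R)I(D>0)(\zeta-\zeta_H)^2\}$. Its mean tends to zero as $H\to\infty$, by Lemma~\ref{lem:v}(b). Hence $\Upsilon=o_p(1)$.

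Finally, let $u'$ be a function as in Lemma~\ref{lem:v}(c). In each group, replace its argument $x_i$ by the covariate of one chosen member. With probability tending to one, the result $u$ is a step function and
\[
\|u-u'\|_n^2\le\frac C{N_0}\sum_j\sum_{i\in G_j}\frac{\min(\Delta_j,1)^2}{\gamma(z_i)\phi(z_i)}.
\]
This is $o_p(1)$ by (C3) and the Cauchy--Schwarz inequality. Also $\|u'-v_*\|_n\to\|u'-v_*\|$ in probability, and the limit can be made arbitrarily small. Thus $\|v-v_*\|_n=o_p(1)$. Since $\E_n\iota\to Q>0$, we also get $v_0-v_*(0)=o_p(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Given $\cG$, individual $i$ is a complete case with probability $\phi(z_i)/\gamma(z_i)$. The reciprocals of these probabilities are uniformly $O^*(1)$, and $\min_jn_j\ge n^\epsilon$. By a union bound, every group contains a complete case with probability tending to one. We work on that event. Steps 1--5 use only (C1)--(C3) and (P). The logistic model enters in Step~6.

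\medskip\noindent\emph{Step 1: bounds on $\Lambda$ and $\Xi$.}
For $c\ne0$, both $m_c$ and $V_c^\circ$ have conditional mean $Q_c$ given $\cG$. Apply the first bound of Lemma~\ref{lem:UV} to each of them, and the central limit theorem to the category $c=0$. At $N=N_0$ this gives
\begin{equation}\label{eq:hell}
\sum_c(\sqrt{m_c}-\sqrt{V_c^\circ})^2=O^*(JL)=O^*(N_0\tau^2).
\end{equation}
By (P), $V_c/V_c^\circ=1+O^*(\tau+\|\beta-\beta_0\|)$ and $\sum_cV_c^\circ=O^*(N_0)$. Also $\log_+(m_c/V_c)=O^*(1)$, because every group contains a complete case. Moving $N$ away from $N_0$ changes $\sqrt{m_0}$ by at most $|N-N_0|/(N_0-n)^{1/2}$. Taking $w_i=1$ in \eqref{eq:Lambda} and using \eqref{eq:kappa}, we obtain
\begin{equation}\label{eq:Lbound}
\Lambda(\theta)=O^*\{N_0(\tau+\|\theta-\theta_0\|)^2\}\qquad\text{uniformly on }\Theta.
\end{equation}

By (P) and Lemma~\ref{lem:dir}(a), $H=O^*(1)$. In view of \eqref{eq:normal}, Lemma~\ref{lem:UV} applies, given $\cG$, to the pairs $(r_ib_{ic}^\circ h_{ic}^\circ,\,r_ib_{ic}^\circ)$. It gives $\Xi^\circ=O^*(JL)$. On $\Theta$, the weighted average $\sum_{i\in\cC}b_{ic}h_{ic}/V_c$ differs from its value at $(\beta_0,\pi_0)$ by $O^*(\rho)$, uniformly in $c$. Consequently,
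\begin{equation}\label{eq:Xbound}
\Xi=O^*(N_0\rho^2)\qquad\text{uniformly on }\Theta.
\end{equation}

\medskip\noindent\emph{Step 2: localization.}
The gradient and Hessian of $\ell_1$ are $\sum_{\cC}(d_i-\mu_i)z_i$ and $-\sum_{\cC}\sigma_i^2z_iz_i^\T$. By (P),
\begin{equation}\label{eq:curv}
\nabla\ell_1(\beta_0)=O^*(N_0\tau),\qquad
\nabla^2\ell_1(\beta)=-N_0\{\Omega_1+o_p(1)\}\quad\text{uniformly for }\|\beta-\beta_0\|\le\rho.
\end{equation}
Consider the set of all $\theta$ with $\ell(\theta)\ge\ell(\theta_0)-\log N_0$. On this set, Lemma~\ref{lem:rep} and \eqref{eq:Lbound} give
\begin{equation}\label{eq:basic}
\ell_1(\beta_0)-\ell_1(\beta)+\Lambda(\theta)\le\Lambda(\theta_0)+O(\log N_0)=O^*(N_0\tau^2).
\end{equation}
By \eqref{eq:curv}, with probability tending to one, $\ell_1(\beta_0)-\ell_1(\beta)\ge N_0\rho^2/C$ on the sphere $\|\beta-\beta_0\|=\rho$. By concavity, the same holds outside the sphere. As $\Lambda\ge0$, $\beta$ must lie inside. Then \eqref{eq:curv} and \eqref{eq:basic} give $\beta-\beta_0=O^*(\tau)$ and $\Lambda(\theta)=O^*(N_0\tau^2)$. It follows that $V_0=N_0\{Q+O^*(\tau)\}$, and Lemma~\ref{lem:key}(a) yields $N/N_0-1=O^*(\tau)$. The whole set therefore lies in $\Theta$ with probability tending to one. By continuity, $\ell$ attains its maximum, both without constraint and subject to $N=N_0$.

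\medskip\noindent\emph{Step 3: linearizing the profile score.}
By the envelope theorem, $-\nabla_\beta\Lambda$ is the $\beta$-block of $\sum_c(m_c-M_c)\bar t_c$. The derivative of $-\Lambda$ with respect to $N/N_0$ is $-N_0\log(m_0/M_0)$. On $\Theta$ we have $m_0=N_0\{Q+O_p(\rho)\}$, and $m_0-M_0=O^*(N_0\rho)$ by \eqref{eq:kappa} and \eqref{eq:Lbound}. This derivative is thus $-(m_0-M_0)/Q+O^*(N_0\rho^2)$. Lemma~\ref{lem:key}(b), \eqref{eq:Lbound} and \eqref{eq:Xbound} now give, uniformly on $\Theta$,
\begin{equation}\label{eq:score}
\nabla_\theta(\ell_1-\Lambda)=\Psi(\theta)+o_p(N_0^{1/2}),\qquad
\Psi(\theta)=\begin{pmatrix}0\\ \nabla\ell_1(\beta)\end{pmatrix}+\sum_cv_c(m_c-V_c).
\end{equation}

\medskip\noindent\emph{Step 4: expansion of $\Psi$.}
The derivative of the sum in $\Psi$ with respect to $N/N_0$ is $N_0v_0$. Its derivative with respect to $\beta^\T$ is $-\sum_{i\in\cC}\sum_cv_cb_{ic}\nabla_\beta^\T\log b_{ic}$. Evaluating the latter at $(\beta_0,\pi_0)$ changes it by $O^*(N_0\rho)$. The result is a sum of conditionally independent terms of size $O^*(1)$, with conditional mean $-N_0\E_n\{(1-R)vs^\T\}$ given $\cG$. By Lemma~\ref{lem:dir}(b), \eqref{eq:curv} and \eqref{eq:riesz}, uniformly on $\Theta$,
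\begin{equation}\label{eq:jac}
N_0^{-1}\partial\Psi/\partial\theta^\T=-\mathrm{diag}(0,\Omega_1)-\E\{(1-R)v_*t^\T\}+o_p(1)=-\Omega+o_p(1).
\end{equation}

Let $\Psi^\circ$ be $\Psi(\theta_0)$ computed with $\pi_0$ in place of $\widetilde\pi$. Write $v-v_*=\{v_0-v_*(0)\}\iota+u$, where $u$ vanishes at $k=0$. Then
\[
\Psi^\circ-\sum_{i=1}^{N_0}S_*(O_i)=\{v_0-v_*(0)\}\sum_{i=1}^{N_0}g_\iota(O_i)+\sum_{i=1}^ng_u(O_i).
\]
The first term is $o_p(N_0^{1/2})$. Given $\cG$, the second is a sum of independent centred terms with total variance $N_0\|u\|_n^2=o_p(N_0)$. Hence
\begin{equation}\label{eq:lin}
\Psi^\circ=\sum_{i=1}^{N_0}S_*(O_i)+o_p(N_0^{1/2}).
\end{equation}

Put $\delta_{ik}=\widetilde\pi_{ik}-\pi_0(x_i,k)$ and $f_{ik}=f(k,z_i;\beta_0)$. Let $v_{ik}$ be the value of $v$ at $(i,k)$, and write $(Bv)_i=\sum_cv_cb_{ic}^\circ$. At $\beta_0$, direct subtraction gives
\[
(\mu_i-\mu_i^\circ)z_i=\frac1{\widetilde\phi_i}\sum_{k\ge1}\delta_{ik}f_{ik}s(k,z_i),\qquad
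\sum_cv_c(b_{ic}-b_{ic}^\circ)=-\frac1{\widetilde\phi_i}\sum_{k\ge1}\delta_{ik}f_{ik}\{v_{ik}+(Bv)_i\}.
\]
With $\zeta_i(k)=t(k,z_i)-v_{ik}-(Bv)_i$, we obtain the exact identity
\begin{equation}\label{eq:bias}
\Psi(\theta_0)=\Psi^\circ-\cB,\qquad
\cB=\sum_{i\in\cC}\frac1{\widetilde\phi_i(\beta_0)}\sum_{k\ge1}\delta_{ik}f_{ik}\zeta_i(k).
\end{equation}

\medskip\noindent\emph{Step 5: the conclusions hold if $\cB=o_p(N_0^{1/2})$.}
Put $h=N_0^{1/2}(\theta-\theta_0)$ and $\mathbb S=N_0^{-1/2}\sum_iS_*(O_i)$. By Lemma~\ref{lem:rep}, $e(N)-e(N_0)=o_p(1)$ on $\Theta$. Integrate \eqref{eq:score} along the segment from $\theta_0$ to $\theta$, using \eqref{eq:jac}--\eqref{eq:bias}. This gives
\[
\ell(\theta)-\ell(\theta_0)=h^\T\mathbb S-\tfrac12h^\T\Omega h+o_p(1+\|h\|^2)\qquad\text{uniformly on }\Theta.
\]
Together with Step~2, it shows that $h=O_p(1)$ uniformly on $\{\ell\ge\ell(\theta_0)-q\}$ for each fixed $q\ge0$. Hence the maximizer satisfies $\widehat h=\Omega^{-1}\mathbb S+o_p(1)$. Regularity follows from \eqref{eq:lan}, \eqref{eq:grad} and Le Cam's third lemma. Maximizing the quadratic over the $\beta$-coordinates gives
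\[
\cR(N)=(N-\widehat N)^2/(N_0\sigma_*^2)+o_p(1)
\]
uniformly for $|N-N_0|\le MN_0^{1/2}$, for every fixed $M$. This proves (b) and, with the bound $h=O_p(1)$ above, (c).

\medskip\noindent\emph{Step 6: verifying (P) and $\cB=o_p(N_0^{1/2})$.}
Take $\widetilde\pi=\widehat\pi$. The logistic information $\E\{\pi_0(1-\pi_0)\xi\xi^\T\}$ is positive definite, so $\widehat\eta-\eta_0=O_p(N_0^{-1/2})$; see also Theorem~1 of \cite{twostep}. Let $a_k=\binom Kk$ or $a_k=1/k!$, according to the model. Then $\log b_{ic}=\Phi_c-\Phi_+$ at $\eta=\widehat\eta$, where $\Phi_0=0$ and
\[
\Phi_{(j,l)}=\log\sum_{k:\,\min(k,L)=l}\{1-\pi(x_i,k;\eta)\}a_ke^{k\beta^\T z_i},\qquad
\Phi_+=\log\sum_{k\ge1}\pi(x_i,k;\eta)a_ke^{k\beta^\T z_i}.
\]
Also, $\mu_i$ and $\sigma_i^2$ are the first two derivatives of $\Phi_+$ with respect to the intercept of $\beta$.

Let $(\beta,\eta)$ range over a bounded set. The logarithm of the $k$th summand has derivatives of orders one to three bounded by $C(k\|z_i\|)^3$. The ratio of summand $k+1$ to summand $k$ is at most $e^{C\|z_i\|}/(k+1)$. The summands therefore decay geometrically beyond $k_1=L+2e^{C\|z_i\|}$, and the normalized summands have $r$th moment at most $C_rk_1^r$. It follows that all derivatives of $\Phi_c$ and $\Phi_+$ of orders one to three are at most $(Le^{\|z_i\|})^C=O^*(1)$. Moreover, $q_{ic}^\circ\le b_{ic}^\circ\le1/\phi(z_i)$. Bounding $q_{ic}^\circ$ below by its first summand gives $-\log q_{ic}^\circ=O^*(1)$. The mean value theorem now proves (P).

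Taylor expansion gives
\[
\delta_{ik}=\pi_0(1-\pi_0)\xi^\T(\widehat\eta-\eta_0)+O(\|\xi\|^2\|\widehat\eta-\eta_0\|^2),
\]
and hence $\widetilde\phi_i(\beta_0)/\phi(z_i)=1+O^*(N_0^{-1/2})$. By Lemma~\ref{lem:dir}(a), $\sup_{i,k\ge1}\|\zeta_i(k)\|/k=O^*(1)$. Thus $\cB=A(\widehat\eta-\eta_0)+O^*(1)$, where
\[
A=\sum_{i=1}^n\frac{r_i}{\phi(z_i)}\E\{(1-R)\pi_0\zeta_i(D)\xi^\T\mid Z=z_i\}.
\]
Conditioning on $\cG$ gives $A/N_0=\E_n\{(1-R)\pi_0\zeta_i(D)\xi^\T\}+O^*(N_0^{-1/2})$. Replacing $\zeta_i$ by $\zeta$ changes the leading term by at most $C\|v-v_*\|_n\{\E_n(\|\xi\|^2/\phi)\}^{1/2}=o_p(1)$. By Lemma~\ref{lem:v}, $A/N_0\to\E\{(1-R)\pi_0\zeta\xi^\T\}=0$ in probability. Therefore $\cB=o_p(N_0^{1/2})$. \qed

\subsection{Proof of Corollary~\ref{cor}}

We first find the influence function of the two-step estimator $(N^\dagger,\beta^\dagger)$. After maximization over $\alpha$, the likelihood of \cite{twostep} has the form \eqref{eq:lik}, with $n$ replaced by $m$ and a single category containing all $N-m$ individuals with $R=0$. Lemmas~\ref{lem:rep} and~\ref{lem:key}(a) hold for it with the same proofs. Take $\widetilde\pi=\widehat\pi$, and denote the corresponding functions by $\Lambda^\dagger$ and $e^\dagger$.

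Let $\check\beta$ maximize $\ell_1$, and put $\check N=\sum_{\cC}1/\widetilde\phi_i(\check\beta)$. Then $\Lambda^\dagger(\check N,\check\beta)=0$, and $\check\theta-\theta_0=O^*(\tau)$ by \eqref{eq:curv} and (P). Optimality of $\theta^\dagger$ gives
\[
\ell_1(\check\beta)-\ell_1(\beta^\dagger)+\Lambda^\dagger(\theta^\dagger)\le e^\dagger(N^\dagger)-e^\dagger(\check N).
\]
The right-hand side is $O(\log N_0)$. By \eqref{eq:curv}, Lemma~\ref{lem:key}(a) and the derivative bounds of Step~6, $\theta^\dagger-\check\theta=O^*(N_0^{-1/2})$. The bound on the derivative of $e^\dagger$ then makes the right-hand side $O^*(N_0^{-1/2})$. Repeating the argument gives $\theta^\dagger-\check\theta=O^*(N_0^{-3/4})$.

Now $(\check\theta,\widehat\eta)$ solves $\sum_{i\le N_0}\psi(O_i;\beta,\eta)=(N-N_0,0,\dots,0)^\T$, where
\[
\psi=\big(R/\phi-1,\ Rs^\T,\ (R-\pi)\xi^\T\big)^\T
\]
is computed at $(\beta,\eta)$. The identity $\E(\psi\mid Z)=0$ holds at every $(\beta,\eta)$. Differentiating it, and using $\E(\psi S_N)=(1,0,\dots,0)^\T$, shows that the normalized Jacobian of the system tends to $-\E[\psi\{S^\T,(R-\pi_0)\xi^\T\}]$. This matrix is block upper triangular, and its diagonal blocks are the negatives of $1$, $\Omega_1$ and the logistic information. The Taylor remainder is $O^*(N_0\tau^2)=o_p(N_0^{1/2})$. Hence $\theta^\dagger$ has an influence function $\varphi$ with $\E(\varphi\mid Z)=0$ and $\E(\varphi S^\T)=I$. For some constant vectors $a_1$ and $a_2$, its first coordinate is
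\begin{equation}\label{eq:ts}
\varphi_1=R/\phi(Z)-1+Ra_1^\T s+(R-\pi_0)a_2^\T\xi.
\end{equation}

(a) As $S_*$ is the projection of $S$ on $\mathcal N$, we have $\E(\varphi S_*^\T)=I$. Thus $\Sigma=\Omega^{-1}+\mathrm{var}(\varphi-\varphi_*)$.

(b) Suppose that $\sigma^2=\sigma_*^2$, so that $\varphi_1$ is the first coordinate of $\varphi_*$. On $\{R=1\}$, the function $S_*$ is affine in $D$ for fixed $Z$. By \eqref{eq:ts}, for almost every $z$ there are numbers $c_1,c_2$ with
\[
a_2^\T\xi=(c_1+c_2k)(1+e^{\eta_0^\T\xi}),\qquad k=1,2,3,4.
\]
For $b\ne0$, a nontrivial linear combination of $1$, $k$, $e^{bk}$ and $ke^{bk}$ has at most three real zeros, by Rolle's theorem. Hence $c_1=c_2=0$, and $a_2^\T\xi=0$ for all $k$. It follows that $\varphi_1=-1$ on $\{R=0\}$. By Lemma~\ref{lem:v}(a), $\E(\varphi_1\mid W,R)$ depends only on $W$. Since $P(R=0\mid W)>0$, it equals $-1$ almost surely. This contradicts $\E\varphi_1=0$.

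(c) In this example $f$ and $\gamma$ depend on $z$ only through $x$. Let $\psi_0$ take the values
\[
-1,\qquad 2f(0,Z;\beta_0)/f(1,Z;\beta_0),\qquad -f(0,Z;\beta_0)/f(2,Z;\beta_0)
\]
at $D=0,1,2$, respectively, and the value zero otherwise. This is a bounded function of $W$ that does not depend on $\varpi$. It satisfies $\E(\psi_0\mid Z)=\E(D\psi_0\mid Z)=0$, so $\E(\psi_0S_*)=\E(\psi_0S)=(1,0,0,0)^\T$. The Cauchy--Schwarz inequality gives $\sigma_*^2\le\E\psi_0^2$.

On the other hand, $\phi=\varpi\gamma$, and $s$ does not depend on $\varpi$. By \eqref{eq:ts},
\[
\sigma^2\ge\E(R\varphi_1^2)\ge\varpi^{-1}\min_u\E\{I(D>0)(1/\gamma-u)^2\},
\]
where $u$ ranges over the span of $1$, $X$, $D$ and the coordinates of $s$. The minimum does not depend on $\varpi$. If it were zero, comparing the coefficients of $D$ would give
\[
1=(c_1+c_2x)\gamma(x)+c_3\E(D\mid X=x)
\]
for $x\in(0,1)$. By analyticity the identity would hold for all real $x$. This is impossible, because the right-hand side tends to zero as $x\to-\infty$. \qed

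\subsection{Proof of Theorem~\ref{thm:robust}}

Condition (C2) holds. The expected logistic log-likelihood is strictly concave and tends to $-\infty$ as $\|\eta\|\to\infty$. Let $\eta_*$ be its maximizer. Concavity and a Taylor expansion give $\widehat\eta=\eta_*+O_p(N_0^{-1/2})$.

(a) Choose $c_1>0$ such that $\pi_0$ takes values in $[2c_1,1-2c_1]$ and, with probability tending to one, so does $\widehat\pi$ on the support of $X$. Among the rescalings with values in $[c_1,1-c_1]$, choose one that minimizes
\[
\varepsilon_n=N_0^{-1}\sum_{i\le n}\sum_{k=1}^K|\widetilde\pi_{ik}-\pi_0(x_i,k)|.
\]
We claim that $\varepsilon_n=o_p(1)$. Let $\pi_1$ be Lipschitz in $x$ with values in $[2c_1,1-2c_1]$. In each group whose diameter is below a sufficiently small constant, rescale $\widehat\pi$ to agree with $\pi_1$ at one member. Leave the other groups unchanged. This rescaling is admissible, and it differs from $\pi_1$ by at most $C\min(\Delta_j,1)$ on $G_j$. By (C3), $\varepsilon_n\le\sum_k\E|\pi_1(X,k)-\pi_0(X,k)|+o_p(1)$. Since $\pi_1$ can be arbitrarily close to $\pi_0$ in $L_1$, the claim follows.

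For $\beta$ in a compact set, the positive $b_{ic}$ are bounded above and away from zero, and are Lipschitz in $(\beta,\widetilde\pi_{i1},\dots,\widetilde\pi_{iK})$. Equation \eqref{eq:hell} did not use (P). Together with the claim, it gives $\sum_c|m_c-V_c|=o_p(N_0)$ at $\theta_0$. By Hoeffding's inequality, with probability tending to one, at least a fixed positive fraction of every group consists of complete cases. Hence $\max_cm_c/V_c=O_p(1)$, and \eqref{eq:kappa} yields $\Lambda(\theta_0)=o_p(N_0)$.

The concave function $\ell_1/N_0$ converges in probability, pointwise and hence locally uniformly, to
\[
\E\Big[R\log\Big\{f(D,Z;\beta)\Big/\sum_{k\ge1}\pi_0(X,k)f(k,Z;\beta)\Big\}\Big].
\]
This limit is strictly concave and is maximized at $\beta_0$. By the inequality in \eqref{eq:basic}, uniformly on $\{\ell\ge\ell(\theta_0)\}$ we have $\beta-\beta_0=o_p(1)$ and $\Lambda(\theta)=o_p(N_0)$. Thus $V_0/N_0\to Q$, and Lemma~\ref{lem:key}(a) gives $N/N_0\to1$. Existence follows by continuity.

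(b) Choose one member of each group $G_j$, with covariate $x_{(j)}$. For $i\in G_j$, put
\[
\widetilde\pi_{ik}(\eta)=1-\{1-\pi_0(x_{(j)},k)\}\frac{1-\pi(x_i,k;\eta)}{1-\pi(x_{(j)},k;\eta)}.
\]
With probability tending to one, $\widetilde\pi_{ik}(\widehat\eta)$ is a rescaling of $\widehat\pi$, and $\max|\delta_{ik}|=O_p(\tau)$. Property (P) follows, because the quantities in it are smooth functions of $(\beta,\widetilde\pi_{i1},\dots,\widetilde\pi_{iK},z_i)$ on a compact set. By Steps 1--5 above, it remains to show that $\cB=o_p(N_0^{1/2})$.

By Lemma~\ref{lem:v}(a), for almost every $x$ the vector $\{v_*(x,k)\}_{k=1}^K$ solves a linear system with matrix $I+A(x)$ and right-hand side $\E(t'\mid X=x,D=k)$. Here $t'$ is as in the proof of that lemma and, with $q_k(z)=\{1-\pi_0(x,k)\}f(k,z;\beta_0)$,
\[
A_{kl}(x)=\E(q_kq_l/\phi\mid X=x)/\E(q_k\mid X=x).
\]
All coefficients are bounded and H\"older of order $\lambda$. As in Lemma~\ref{lem:dir}(a), $\det\{I+A(x)\}\ge1$. Hence $v_*$ has a bounded version that is H\"older of order $\lambda$, and $\zeta$ is bounded. Lemma~\ref{lem:dir}(c) gives $\|v-v_*\|_n=O_p(\tau)$.

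We make three replacements in \eqref{eq:bias}. Replacing $\zeta_i(k)$ by $\zeta(k,z_i)$ changes $\cB$ by $O_p(N_0\tau\|v-v_*\|_n)=O_p(N_0\tau^2)$, because the $q_k$ and $\phi$ are bounded away from zero. Replacing $\widetilde\phi_i(\beta_0)$ by $\phi(z_i)$ changes it by $O_p(N_0\tau^2)$. The derivative of $\widetilde\pi_{ik}(\eta)$ is $O(\Delta_j)$, so replacing $\widehat\eta$ by $\eta_*$ changes it by $O_p(N_0^{1/2}\max_j\Delta_j)$. All three changes are $o_p(N_0^{1/2})$. What remains is
\[
\sum_{i=1}^n\frac{r_i}{\phi(z_i)}\sum_{k=1}^K\{\widetilde\pi_{ik}(\eta_*)-\pi_0(x_i,k)\}f_{ik}\,\zeta(k,z_i).
\]
The factors in braces are $\cG_0$-measurable and uniformly $O_p(\tau)$. Given $\cG_0$, the summands are independent, and they are centred by Lemma~\ref{lem:v}(a). The sum is therefore $O_p(N_0^{1/2}\tau)=o_p(N_0^{1/2})$. \qed

\begin{thebibliography}{99}\small
\bibitem{alho} Alho, J.M. (1990). Logistic regression in capture--recapture models. \emph{Biometrics} 46, 623--635.
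\bibitem{bravo} Bravo, F., Escanciano, J.C., Van Keilegom, I. (2020). Two-step semiparametric empirical likelihood inference. \emph{Ann. Statist.} 48, 1--26.
\bibitem{bmw} Breslow, N., McNeney, B., Wellner, J.A. (2003). Large sample theory for semiparametric regression models with two-phase, outcome dependent sampling. \emph{Ann. Statist.} 31, 1110--1139.
\bibitem{che} Che, M., Han, P., Lawless, J.F. (2022). Improving estimation efficiency for two-phase, outcome-dependent sampling studies. arXiv:2212.09817.
\bibitem{din} Donald, S.G., Imbens, G.W., Newey, W.K. (2003). Empirical likelihood estimation and consistent tests with conditional moment restrictions. \emph{J. Econometrics} 117, 55--93.
\bibitem{dulce} Dulce Rubio, M., Kennedy, E.H., Jewell, N.P. (2026). Doubly robust machine learning for population size estimation with missing covariates: application to Gaza conflict mortality. arXiv:2602.09911.
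\bibitem{huggins} Huggins, R.M. (1989). On the statistical analysis of capture experiments. \emph{Biometrika} 76, 133--140.
\bibitem{lkw} Lawless, J.F., Kalbfleisch, J.D., Wild, C.J. (1999). Semiparametric methods for response-selective and missing data problems in regression. \emph{J. R. Stat. Soc. B} 61, 413--438.
\bibitem{lecam} Le Cam, L., Yang, G.L. (1988). On the preservation of local asymptotic normality under information loss. \emph{Ann. Statist.} 16, 483--520.
\bibitem{lee} Lee, S.-M., Hwang, W.-H., de Dieu Tapsoba, J. (2016). Estimation in closed capture--recapture models when covariates are missing at random. \emph{Biometrics} 72, 1294--1304.
\bibitem{liu17} Liu, Y., Li, P., Qin, J. (2017). Maximum empirical likelihood estimation for abundance in a closed population from capture--recapture data. \emph{Biometrika} 104, 527--543.
\bibitem{liu18} Liu, Y., Liu, Y., Li, P., Qin, J. (2018). Full likelihood inference for abundance from continuous time capture--recapture data. \emph{J. R. Stat. Soc. B} 80, 995--1014.
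\bibitem{liu21} Liu, Y., Liu, Y., Li, P., et al. (2021). Maximum likelihood abundance estimation from capture--recapture data when covariates are missing at random. \emph{Biometrics} 77, 1050--1060. arXiv:2507.14486.
\bibitem{twostep} Liu, Y., Liu, Y., Li, P., Zhang, R. (2025). Two-step semiparametric empirical likelihood inference from capture--recapture data with missing covariates. arXiv:2507.10404.
\bibitem{mv} Murphy, S.A., van der Vaart, A.W. (2000). On profile likelihood. \emph{J. Amer. Statist. Assoc.} 95, 449--465.
\bibitem{owen} Owen, A.B. (1988). Empirical likelihood ratio confidence intervals for a single functional. \emph{Biometrika} 75, 237--249.
\bibitem{rhn} Robins, J.M., Hsieh, F., Newey, W. (1995). Semiparametric efficient estimation of a conditional density with missing or mismeasured covariates. \emph{J. R. Stat. Soc. B} 57, 409--424.
\bibitem{rr} Robins, J.M., Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.} 16, 285--319.
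\bibitem{rrz} Robins, J.M., Rotnitzky, A., Zhao, L.P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} 89, 846--866.
\bibitem{rubin} Rubin, D.B. (1976). Inference and missing data. \emph{Biometrika} 63, 581--592.
\bibitem{sw} Scott, A.J., Wild, C.J. (1997). Fitting regression models to case-control data by maximum likelihood. \emph{Biometrika} 84, 57--71.
\bibitem{tao} Tao, R., Zeng, D., Lin, D.-Y. (2017). Efficient semiparametric inference under two-phase sampling, with applications to genetic association studies. \emph{J. Amer. Statist. Assoc.} 112, 1468--1476.
\bibitem{vw} van der Vaart, A.W., Wellner, J.A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer, New York.
\end{thebibliography}

\end{document}
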